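# A Corrected Characterization of Sound Abstractions for Generalized Planning, with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound abstraction lets one solve a generalized planning problem by solving a simpler one. The main theorem of Cui, Kuang and Liu (arXiv:2205.11898) states that an abstraction is sound exactly when the low-level theory satisfies eight entailments. We show that this statement is false in both directions, even for deterministic high-level actions with iteration-free refinements. We then correct it and give a short proof. The corrected theorem uses five entailments in the second-order low-level language. It covers non-deterministic actions, functional fluents, arbitrary Golog refinements and arbitrary first-order trajectory constraints, under standard semantics with shared objects and domain closure for actions. Seven of the eight original conditions remain necessary, and we give additional hypotheses under which the original statement holds unchanged.

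## 1 Introduction

In generalized planning, one plan has to solve a whole family of instances. A common approach is to solve a high-level (HL) abstraction and refine the solution to the low-level (LL) problem [Bonet and Geffner, 2018]. This relies on the abstraction being sound. Soundness is defined by comparing models of two theories, so for verification one wants to express it by entailments from the LL theory alone.

Banihashemi et al. [2017; 2024] obtained such a characterization in the situation calculus, with soundness defined by bisimulation. It was later adapted to non-deterministic actions whose outcomes have their own refinements [Banihashemi et al., 2023], and to integer-valued fluents [Fang et al., 2025]. Cui et al. [2021] introduced a notion for generalized planning that adds trajectory constraints and asks for two separate relations, a simulation and a back-simulation. Theorem 1 of Cui, Kuang and Liu [2022], henceforth CKL, claims to characterize this notion by eight conditions. We refer throughout to that arXiv text and make no claim about the later conference paper [Cui et al., 2023].

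In this paper, we first show that **CKL's theorem is false as stated**, so no proof of it can be given. We then prove a corrected equivalence for the same notion of soundness, under the semantic conventions of Section 2. The proof rests on one observation: both relations can be obtained by restricting the relation "agree on all HL fluents" to a set of LL situations. This replaces CKL's construction, which adds, replaces and deletes pairs in stages, and it leaves only single steps to check. Finally, we determine several parts of the original statement that remain valid.

Several ingredients are borrowed. The HL model induced by an LL model, and the use of mapped preconditions and successor state axioms, come from Banihashemi et al. [2017]. Witnessing a simulation by an invariant set is standard [Milner, 1971], and CKL use such a set in their Theorem 2, on complete abstractions. Our first counterexample encodes the textbook distinction between the processes $a(b+c)$ and $ab+ac$ (see [van Glabbeek, 1990]).

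## 2 Preliminaries

### 2.1 Situation Calculus and Golog

Besides foundational and unique name axioms, a basic action theory $\mathcal D$ [Reiter, 2001] has an initial description $\mathcal D^{S_0}$, precondition axioms, and successor state axioms (SSAs). For a Golog program $\delta$ [Levesque et al., 1997], $Do(\delta,s,s')$ says that some execution of $\delta$ from $s$ ends in $s'$. We call $\delta$ *executable* at $s$ if there is such an $s'$.

A *trajectory constraint* is a formula $C(h)$ about an infinite history $h$. It is first-order in the sense that it quantifies over objects, actions, situations and histories. Counting and transitive closure over objects are allowed. The formula $\mathit{Term}(\delta,s,C)$ says that no infinite execution of $\delta$ from $s$ satisfies $C$. The formula $\mathit{Infexe}(\delta,h,C)$ says that $C(h)$ holds and that $h$ is an infinite execution of $\delta$ from $S_0$, meaning that each prefix of $h$ is reached by a partial execution.

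Each HL action has the form $A(\vec x)=\pi\vec u.A_d(\vec x,\vec u)$, with $A_d$ primitive. For a deterministic action, $\vec u$ is empty. The HL axioms for $A_d$ read

$$
\begin{aligned}
Poss(A_d(\vec x,\vec u),s)&\equiv\Pi_{A_d}(\vec x,\vec u,s),\\
P(\vec y,do(A_d(\vec x,\vec u),s))&\equiv\phi_{P,A_d}(\vec y,\vec x,\vec u,s),\\
f(\vec y,do(A_d(\vec x,\vec u),s))=z&\equiv\psi_{f,A_d}(\vec y,z,\vec x,\vec u,s).
\end{aligned}
$$

We write $\Pi_A$ for $\exists\vec u.\Pi_{A_d}$.

The following conventions, largely implicit in CKL, apply to all models and entailments.

- The two levels share their objects, including the natural numbers, and their situation-independent symbols on objects.
- There are finitely many fluents and action types, with object parameters. The actions are exactly the pairwise distinct instances of the primitive types. Hence action variables and action equalities can be eliminated.
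- Situations and infinite histories are all the finite and infinite action sequences. Second-order quantifiers have their standard meaning.
- Each functional SSA determines exactly one value in every state.

Given the objects and the fluent values at $S_0$, the SSAs determine all other fluent values by recursion, and the precondition axioms determine $Poss$. Thus **each initial state extends to exactly one structure satisfying $\mathcal D\setminus\mathcal D^{S_0}$**. This is the usual construction behind relative satisfiability [Reiter, 2001].

### 2.2 Generalized Planning Abstraction Framework

A generalized planning problem $\mathcal G=\langle\mathcal D,C,G\rangle$ consists of a basic action theory, a trajectory constraint and a goal. Fix an HL problem $\mathcal G_h$ and an LL problem $\mathcal G_l$. A *refinement mapping* $m$ sends each HL action $A(\vec x)$ to an LL program, each relational fluent to an LL state formula, and each functional fluent to an LL term. It extends to state formulas by substitution.

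We use $t$ for HL situations and $s$ for LL situations. We write $t\sim_m s$ if every HL fluent has at $t$ the same values as its image under $m$ has at $s$.

Let $\sigma=\sigma_0\sigma_1\cdots$ be a finite or infinite sequence of HL actions $A(\vec x)$. An *HL run* of $\sigma$ is a sequence with $t_0=S_0$ and $Do(\sigma_i,t_i,t_{i+1})$. An *LL run* has $s_0=S_0$ and $Do(m(\sigma_i),s_i,s_{i+1})$. An infinite history is *generated* by $\sigma$, or by $m(\sigma)$, if it is the limit of such a run. We call an infinite $\sigma$ *admissible* at a level if it generates there a history satisfying that level's constraint.

**Definition 1.** Let $B$ be a relation between the situations of $M_h$ and $M_l$ that contains $(S_0,S_0)$. Suppose that every $(t,s)\in B$ satisfies $t\sim_m s$ and $\mathit{Term}(m(\alpha),s,C_l)$ for all HL actions $\alpha$.

- $B$ is an *$m$-simulation* if every LL-admissible sequence is HL-admissible and the *forth* clause holds: whenever $(t,s)\in B$ and $Do(m(\alpha),s,s')$, some $t'$ satisfies $Do(\alpha,t,t')$ and $(t',s')\in B$.
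- $B$ is an *$m$-back-simulation* if every HL-admissible sequence is LL-admissible and the *back* clause holds: whenever $(t,s)\in B$ and $Do(\alpha,t,t')$, some $s'$ satisfies $Do(m(\alpha),s,s')$ and $(t',s')\in B$.

We say that $B$ *preserves goals* if $G_h[t]$ implies $G_l[s]$ for all $(t,s)\in B$.

**Definition 2.** $\mathcal G_h$ is a *sound $m$-abstraction* of $\mathcal G_l$ if every model of $\mathcal D_l$ has a goal-preserving $m$-simulation with some model of $\mathcal D_h$, and a goal-preserving $m$-back-simulation with some model of $\mathcal D_h$.

These restate Definitions 6–10 of CKL.

## 3 Proof-Theoretic Characterization

### 3.1 The Original Conditions

Let $\mathit{anyllps}$ be the program $(|_A\,\pi\vec x.\,m(A(\vec x)))^*$. We call $s$ *reachable*, written $\mathit{Reach}(s)$, if $Do(\mathit{anyllps},S_0,s)$, that is, if $s$ ends a finite LL run. Let $R(s,s')$ say that $s$ and $s'$ end LL runs of the same sequence.

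CKL's translation $m(C_h)$ applies to constraints written without action variables or $Poss$, and with $do$ only in atoms $s'=do(A(\vec x),s)$. For non-deterministic $A$, we read this atom as $\exists\vec u.\,s'=do(A_d(\vec x,\vec u),s)$. The translation replaces each such atom by $Do(m(A(\vec x)),s,s')$, restricts situation quantifiers to $\mathit{Reach}$, and applies $m$ to fluents.

We use the following abbreviations:

$$
\begin{aligned}
\psi_T(s)&\doteq\textstyle\bigwedge_A\forall\vec x.\ \mathit{Term}(m(A(\vec x)),s,C_l),\\
\mathit{Rel}_A(\vec x,\vec u,s,s')&\doteq\textstyle\bigwedge_P\forall\vec y.\ m(P(\vec y,s'))\equiv m(\phi_{P,A_d}(\vec y,\vec x,\vec u,s)),\\
\mathit{Fun}_A(\vec x,\vec u,s,s')&\doteq\textstyle\bigwedge_f\forall\vec y,z.\ m(f(\vec y,s')=z)\equiv m(\psi_{f,A_d}(\vec y,z,\vec x,\vec u,s)).
\end{aligned}
$$

CKL's Theorem 1 asserts that soundness is equivalent to the conjunction of the following items. In Items 2–6 and 8, $\mathcal D_l$ must entail the stated property for all reachable $s$ and all $A,\vec x$.

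1. $\mathcal D_l^{S_0}\models m(\phi)$ for every $\phi\in\mathcal D_h^{S_0}$.
2. If $m(A(\vec x))$ is executable at $s$, then $m(\Pi_A(\vec x,s))$.
3. If $m(\Pi_A(\vec x,s))$, then $m(A(\vec x))$ is executable at some $s'$ with $R(s,s')$.
4. If $m(A(\vec x))$ is executable at $s$, then $\psi_T(s)$.
5. Whenever $Do(m(A(\vec x)),s,s')$, we have $\exists\vec u.\,\mathit{Rel}_A(\vec x,\vec u,s,s')$.
6. Whenever $Do(m(A(\vec x)),s,s')$, we have $\exists\vec u.\,\mathit{Fun}_A(\vec x,\vec u,s,s')$.
7. $\mathcal D_l\models[\exists h.\,\mathit{Infexe}(\mathit{anyllps},h,C_l)]\equiv[\exists h.\,\mathit{Infexe}(\mathit{anyllps},h,m(C_h))]$.
8. If $m(G_h)[s]$, then $G_l[s]$.

All our examples use one LL theory. Its only fluent is a number $k$, initially $0$. Its only action type is $set(x)$, which is always possible and assigns $x$ to $k$. Goals and constraints are $\top$ unless specified.

**Proposition 1.** *The conjunction of Items 1–8 is neither sufficient nor necessary for soundness, even for deterministic HL actions with iteration-free refinements.*

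*Proof.* **Not sufficient.** Take HL fluents $P,Q$, with $P\wedge\neg Q$ initially. Action $A_0$ has precondition $P$, and actions $A_1,A_2$ have precondition $Q$. The SSAs are $P(do(a,s))\equiv\bot$ and $Q(do(a,s))\equiv a=A_0$. Put

$$
\begin{aligned}
m(P)&=(k=0), & m(A_0)&=(k=0)?;\,(set(1)\mid set(2)),\\
m(Q)&=(k=1\vee k=2), & m(A_i)&=(k=i)?;\,set(3)\qquad(i=1,2).
\end{aligned}
$$

The reachable situations are $S_0$, $s_i=do(set(i),S_0)$ and $do(set(3),s_i)$, for $i=1,2$.

The initial states agree, each test implies the mapped precondition, and each refinement has the prescribed effect. This gives Items 1, 2 and 5. Items 4, 6, 7 and 8 are trivial. For Item 3, the mapped preconditions that hold are those of $A_0$ at $S_0$ and of $A_1,A_2$ at $s_1,s_2$. Now $m(A_0)$ is executable at $S_0$, each $m(A_j)$ with $j\in\{1,2\}$ is executable at $s_j$, and $R(s_i,s_j)$ holds for all $i,j$. So all eight items hold.

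A back-simulation, however, must relate $do(A_0,S_0)$ to some $s_i$. The action $A_{3-i}$ is possible at the former, while its refinement is not executable at the latter. Hence no back-simulation exists.

**Not necessary.** Take one HL fluent $P$, initially true. Actions $A_0,A_1$ have precondition $P$, and the SSA is $P(do(a,s))\equiv a=A_0$. Let $C_h(h)$ be $\neg\exists s.\,s\sqsubset h\wedge\neg P(s)$. Put $m(P)=(k=0)$ and

$$
m(A_0)=(k=0)?;\,set(1);\,set(0),\qquad m(A_1)=(k=0)?;\,set(1).
$$

Suppose $t\sim_m s$. If $k=0$ at $s$, each action and its refinement have one outcome, and these outcomes are again related by $\sim_m$. Otherwise no HL action or refinement is executable. At both levels, the only admissible sequence is $A_0A_0\cdots$. Thus $\sim_m$ is both a simulation and a back-simulation, and the abstraction is sound.

The only infinite execution of $\mathit{anyllps}$ is $set(1),set(0),set(1),\dots$, and it satisfies $C_l=\top$. Its prefix $do(set(1),S_0)$ is reachable through $m(A_1)$ and has $k\ne0$. So this execution violates $m(C_h)$, and Item 7 fails. ∎

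These examples locate two gaps in CKL's proof. Their back-simulation chooses an $R$-related partner separately for each action, whereas one partner must serve all actions. Also, matching histories need not agree on $C_h$ and $m(C_h)$.

### 3.2 The Corrected Conditions

For a model $M_l$ of $\mathcal D_l$, let $M^\sharp$ be the unique structure for $\mathcal D_h\setminus\mathcal D_h^{S_0}$ in which $S_0\sim_m S_0$. We combine the precondition and the effects of an outcome into one LL formula:

$$
\mathit{Step}_A(\vec x,\vec u,s,s')\doteq m(\Pi_{A_d}(\vec x,\vec u,s))\wedge\mathit{Rel}_A(\vec x,\vec u,s,s')\wedge\mathit{Fun}_A(\vec x,\vec u,s,s').
$$

**Proposition 2.** *Let $t$ in $M^\sharp$ and $s$ in $M_l$ satisfy $t\sim_m s$.*

*(i) An HL state formula $\phi$ holds at $t$ iff $m(\phi)$ holds at $s$.*

*(ii) $\mathit{Step}_A(\vec x,\vec u,s,s')$ holds iff $A_d(\vec x,\vec u)$ is possible at $t$ and $do(A_d(\vec x,\vec u),t)\sim_m s'$.*

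*Proof.* In (i), both sides evaluate $\phi$ over the same objects with the same fluent values. By (i), the first conjunct of $\mathit{Step}_A$ says that the action is possible at $t$. Again by (i), the other two say that the mapped fluents at $s'$ have the values that the SSAs assign to $do(A_d(\vec x,\vec u),t)$. ∎

Next we express admissibility in the LL language, by the usual second-order definition of recursion. An infinite sequence of HL actions is given by finitely many functions on $\mathbb N$, which specify the type and arguments of each action. So the LL language can quantify over such sequences.

**Proposition 3.** *There are second-order LL formulas $\mathit{Adm}_l(\sigma)$ and $\mathit{Adm}_h(\sigma)$ that hold in any model $M_l$ of $\mathcal D_l$ iff $\sigma$ is admissible in $M_l$ and in $M^\sharp$, respectively.*

*Proof.* $\mathit{Adm}_l(\sigma)$ says that there are an LL run $i\mapsto s_i$ of $\sigma$ and a history $h$ such that $C_l(h)$ and $\forall s.\,(s\sqsubset h\equiv\exists i.\,s\sqsubseteq s_i)$.

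Name each HL history by its sequence $\rho$ of primitive actions, and its prefix of length $n$ by $(\rho,n)$. Given an HL formula $\theta$, eliminate action variables and $Poss$, and unnest terms. Then form $\theta^\sharp$ as follows.

- Quantifiers over histories and situations range over names.
- Atoms built from $S_0$, $do$, $=$, $\sqsubseteq$ and $\sqsubset$ become the corresponding comparisons of sequences.
- A fluent atom at $(\rho,n)$ asserts the existence of relations and functions $X_F(\vec y,i)$, one for each HL fluent $F$, with three properties. They agree with $m(F)[S_0]$ at $i=0$, they obey the SSAs for $\rho_i$ from each $i$ to $i+1$, and they satisfy the atom at $i=n$.

The recursion for the $X_F$ has exactly one solution, namely the fluent values of $M^\sharp$ along $\rho$. So atoms keep their truth values. Every situation and history has a name, so quantifiers do too. Thus $\theta^\sharp$ expresses in $M_l$ what $\theta$ expresses in $M^\sharp$, and we can take

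$$
\mathit{Adm}_h(\sigma)\doteq\exists\rho.\ C_h^\sharp(\rho)\wedge\textstyle\bigwedge_A\forall i,\vec x.\big[\sigma_i=A(\vec x)\supset\exists\vec u.\ \rho_i=A_d(\vec x,\vec u)\wedge\Pi_{A_d}^\sharp(\vec x,\vec u,(\rho,i))\big].\qquad∎
$$

In the theorem below, (c) says that every refinement step realizes a possible HL outcome. Condition (d) says that every possible HL outcome can be realized without leaving some set $W$ of situations.

**Theorem 1 (Sound abstraction).** *Under the conventions of Section 2.1, $\mathcal G_h$ is a sound $m$-abstraction of $\mathcal G_l$ iff the following hold:*

**(a)** $\mathcal D_l^{S_0}\models m(\phi)$ *for every* $\phi\in\mathcal D_h^{S_0}$;

**(b)** $\mathcal D_l\models\forall s.\ \mathit{Reach}(s)\supset\psi_T(s)\wedge(m(G_h)[s]\supset G_l[s])$;

**(c)** $\mathcal D_l\models\bigwedge_A\forall s,s',\vec x.\ \mathit{Reach}(s)\wedge Do(m(A(\vec x)),s,s')\supset\exists\vec u.\,\mathit{Step}_A(\vec x,\vec u,s,s')$;

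**(d)** $\mathcal D_l\models\exists W.\ W(S_0)\wedge\bigwedge_A\forall s,\vec x,\vec u.\ \big[W(s)\wedge m(\Pi_{A_d}(\vec x,\vec u,s))\supset\exists s'.\,W(s')\wedge Do(m(A(\vec x)),s,s')\wedge\mathit{Step}_A(\vec x,\vec u,s,s')\big]$;

**(e)** $\mathcal D_l\models\forall\sigma.\ \mathit{Adm}_l(\sigma)\equiv\mathit{Adm}_h(\sigma)$.

*Proof.* **Only-if direction.** Let $M_l\models\mathcal D_l$. Both HL models supplied by Definition 2 satisfy $S_0\sim_m S_0$, so both are $M^\sharp$. Let $B$ be the simulation and $B'$ the back-simulation.

Since $M^\sharp\models\mathcal D_h^{S_0}$, Proposition 2(i) gives $M_l\models m(\phi)$ for each $\phi\in\mathcal D_h^{S_0}$. Every initial state satisfying $\mathcal D_l^{S_0}$ extends to such an $M_l$, so (a) holds.

Applying the forth clause along a run gives each reachable $s$ a partner $t$ with $(t,s)\in B$. Termination, goal preservation and Proposition 2(i) now give (b). If $Do(m(A(\vec x)),s,s')$, the forth clause gives an action $A_d(\vec x,\vec u)$, possible at $t$, with $do(A_d(\vec x,\vec u),t)\sim_m s'$. By Proposition 2(ii), this is (c).

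For (d), let $W$ be the set of LL situations that have a $B'$-partner. Suppose $(t,s)\in B'$ and $m(\Pi_{A_d}(\vec x,\vec u,s))$. Then $A_d(\vec x,\vec u)$ is possible at $t$. The back clause gives an $s'$ with $Do(m(A(\vec x)),s,s')$ and $(do(A_d(\vec x,\vec u),t),s')\in B'$. So $W(s')$ holds, and $\mathit{Step}_A(\vec x,\vec u,s,s')$ holds by Proposition 2(ii).

The two admissibility clauses give (e), by Proposition 3.

**If direction.** Let $M_l\models\mathcal D_l$. By (a) and Proposition 2(i), $M^\sharp\models\mathcal D_h$. Take $W$ from (d), and put

$$
B=\{(t,s): t\sim_m s\text{ and }\mathit{Reach}(s)\},\qquad B'=\{(t,s)\in B: W(s)\}.
$$

Both relations contain $(S_0,S_0)$. Termination and goal preservation follow from (b), and the admissibility clauses follow from (e).

For the forth clause, let $(t,s)\in B$ and $Do(m(A(\vec x)),s,s')$. Take $\vec u$ from (c), and put $t'=do(A_d(\vec x,\vec u),t)$. Proposition 2(ii) gives $Do(A(\vec x),t,t')$ and $t'\sim_m s'$. As $s'$ is reachable, $(t',s')\in B$.

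For the back clause, let $(t,s)\in B'$ and $t'=do(A_d(\vec x,\vec u),t)$, where the action is possible at $t$. Its mapped precondition holds at $s$. So (d) gives an $s'\in W$ with $Do(m(A(\vec x)),s,s')$ and $\mathit{Step}_A(\vec x,\vec u,s,s')$. This $s'$ is reachable, and $t'\sim_m s'$ by Proposition 2(ii). Hence $(t',s')\in B'$. ∎

The first counterexample in Proposition 1 shows why (d) is needed. The other three changes are needed as well. Each abstraction below satisfies Items 1–8 but violates the condition named.

- **Condition (b).** Take no HL fluents and one action $A$ that is never possible, with $m(A)=set(0)^*;\bot?$. Item 4 is vacuous, but the refinement can run forever from $S_0$.
- **Condition (c).** Take one HL fluent $n$, initially $0$, with $m(n)=k$. Let $A_d(u)$ assign $u$ to $n$ and be possible iff $u=0$. Put $m(A)=set(0)\mid set(1)$. Item 6 accepts the impossible outcome $u=1$.
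- **Condition (e).** Take no HL fluents and two always possible actions $A_0,A_1$, with $m(A_i)=set(i)$. Let $C_l$ say that $k$ is always $0$. Both sides of Item 7 hold, but $A_1A_1\cdots$ is admissible only at the high level.

Call an HL run and an LL run of the same sequence *matched* if $t_i\sim_m s_i$ for all $i$.

**Proposition 4.** *If (c) and (d) hold, every finite or infinite run in $M_l$ or $M^\sharp$ is matched by a run in the other.*

*Proof.* The forth clause for $B$ and the back clause for $B'$ were derived above from (c) and (d) alone. Apply the appropriate clause at each step. ∎

**Corollary 1.** *Every sound abstraction satisfies Items 1–6 and 8.*

*Proof.* Item 1 is (a). Items 4 and 8 follow from (b), and Items 2, 5 and 6 follow from (c).

For Item 3, let $s$ end an LL run of $\sigma$ and satisfy $m(\Pi_A(\vec x,s))$. Match this run at the high level, extend it by $A(\vec x)$, and match the extended run at the low level. The next-to-last situation of the resulting run is the required $s'$. ∎

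## 4 Implementation Theory

Condition (e) expresses the trajectory clauses of Definition 1 in the LL language, but does not make them easier to verify. We now give hypotheses under which CKL's more convenient conditions can be used.

We call $C_h$ *local* if it has the form required for $m(C_h)$, its only history variable is $h$, and all its situation quantifiers are restricted to prefixes of $h$. We also use two properties of $m$, each required in every model of $\mathcal D_l$.

- $m$ is *progressing* if $\mathit{Reach}(s)$ and $Do(m(\alpha),s,s')$ imply $s\ne s'$.
- $m$ is *unambiguous* if it is progressing and every infinite execution of $\mathit{anyllps}$ has the following property. Its reachable prefixes form an infinite chain $r_0\sqsubset r_1\sqsubset\cdots$, and there is a sequence $\tau$ such that $Do(m(\alpha),r_i,r_j)$ holds iff $j=i+1$ and $\alpha=\tau_i$.

For example, $m$ is unambiguous if each refinement has the form $\pi\vec y.\,\varphi?;a$ with $a$ primitive, and no LL step refines two different HL actions.

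**Corollary 2.** *Suppose that $C_h$ is local and $m$ is unambiguous. Then Theorem 1 remains true with (e) replaced by:*

**(e′)** *$\mathcal D_l$ entails that, for every $\sigma$, $m(\sigma)$ generates a history satisfying $C_l$ iff it generates one satisfying $m(C_h)$.*

*Moreover, soundness then implies all of Items 1–8.*

*Proof.* Assume (c) and (d). Take matched infinite runs $(t_i)$ and $(s_i)$ of $\sigma$. Since $m$ is progressing, both have infinite limits, say $h_h$ and $h_l$, and $h_l$ is an infinite execution of $\mathit{anyllps}$. Unambiguity gives $s_i=r_i$ and $\sigma_i=\tau_i$, by induction on $i$.

So the situation quantifiers of $C_h(h_h)$ range over the $t_i$, and those of $m(C_h)(h_l)$ range over the $s_i$. The bijection $t_i\mapsto s_i$ preserves $S_0$, order and fluent values. The atom $t_j=do(\alpha,t_i)$ and its translation both hold exactly when $j=i+1$ and $\alpha=\sigma_i$. Hence $C_h(h_h)$ holds iff $m(C_h)(h_l)$ does. By Proposition 4, (e) is equivalent to (e′).

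Finally, by unambiguity, the infinite executions of $\mathit{anyllps}$ are exactly the histories generated by some $m(\sigma)$. So (e′) implies Item 7, and Corollary 1 supplies the other items. ∎

**Corollary 3.** *Suppose that the HL actions are deterministic, $m$ is progressing, all refinements are iteration-free, and $C_l=C_h=\top$.*

*(i) The abstraction is sound if Items 1, 2, 5, 6 and 8 hold and Item 3 holds with $s'=s$.*

*(ii) Suppose also that, in every model of $\mathcal D_l$, $R$-related situations agree on which refinements are executable. Then the abstraction is sound iff Items 1–8 hold.*

*Proof.* (i) Item 1 is (a). Iteration-free programs have no infinite executions, so Item 8 gives (b). Since $\vec u$ is empty, Items 2, 5 and 6 together give (c). The strengthened Item 3 and (c) give (d), with $W=\mathit{Reach}$. As $m$ is progressing and the constraints are $\top$, an infinite sequence is admissible at a level iff it has a run there. So Proposition 4 gives (e).

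(ii) The extra hypothesis lets us take $s'=s$ in Item 3, so (i) gives sufficiency. Item 7 is now a tautology, so Corollary 1 gives necessity. ∎

CKL's Corollary 1, on which their verifier is based, checks Item 1 directly. Using regression, it checks the other conditions of (i) at all situations satisfying given state constraints, and these include the reachable situations. That corollary is therefore valid when the trajectory constraints are $\top$ and $m$ is progressing.

## 5 Conclusion

The eight conditions of CKL do not characterize sound abstractions. Under the conventions of Section 2.1, the five conditions of Theorem 1 do, and the proof needs only two restrictions of $\sim_m$. Seven of the original conditions are necessary in general. The remaining one is necessary for local constraints and unambiguous mappings, and the original equivalence holds under the hypotheses of Corollary 3(ii). We have not examined CKL's characterization of complete abstractions.
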